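# Learning Bayesian Networks from Correct Candidates Is Hard, Assuming Obfuscation and LWE: The "Hidden Order" Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Candidate algorithm limits each variable to a few candidate parents and then searches among the networks that respect these limits. Exact search is NP-hard. This does not show that learning is hard, because real data need not be adversarial and a learner may return a model of a different kind.

We show that learning itself is hard, assuming indistinguishability obfuscation and the hardness of learning with errors (LWE) for a slightly superpolynomial modulus. We construct fully observed binary networks, with table entries in $\{0,\frac12,1\}$, and give the learner at most two candidates per variable, among which are all the true parents. From polynomially many instances, no polynomial-time learner can produce an efficiently sampleable model, of any form, whose total variation distance from the truth is noticeably below 1. With one candidate per variable, learning takes polynomial time.

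## 1 Introduction

Friedman, Nachman and Pe'er [12] divide structure learning into two steps. **Restrict** selects at most $k$ candidate parents for each variable. This gives a directed graph $H$, which may have cycles. **Maximize** then looks for a high-scoring acyclic subgraph of $H$. They observe that the second step is NP-hard, solve it exactly when $H$ has a cluster tree with small clusters, and use heuristics otherwise.

The method rests on the expectation that good candidates make a sparse network easy to learn. We examine this expectation under favorable conditions. The data come from a network, every variable is observed, and Restrict has made no mistakes. The learner may also ignore the candidates and return any model from which one can sample. Is polynomial time then enough?

Earlier hardness results leave this question open. The NP-hardness theorems of Chickering [8], Chickering, Heckerman and Meek [9], and Ordyniak and Szeider [21] concern finding a network with a prescribed score or size. The same holds for the theorem of Bhattacharyya et al. [5], which applies even when a small network is promised to exist. None of them rules out a larger network or a neural generator. Lower bounds based on noisy parity (see [17]) are of order $n^{\Omega(k)}$ for $k$ parents. They are polynomial for fixed $k$, and they concern finding the candidates.

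The closest results are those of Kearns et al. [16] and Naor [20], who give cryptographic lower bounds that hold for every generator. Their distributions are the outputs of circuits whose keys and internal gates are hidden. In a fully observed network, every gate appears in the data.

On the positive side, trees can be learned efficiently [10], as can networks that satisfy certain identifiability and local search conditions [13]. Abbeel, Koller and Ng [1] learn bounded-degree networks whose probabilities are bounded away from zero, but their output is a factor graph and comes with no sampler.

We answer the question negatively for $k=2$, under the two assumptions of Section 2.2. To our knowledge, this is the first superpolynomial lower bound for fully observed networks of constant in-degree that is independent of the form of the generator. It also holds when no candidates are given. The hard networks use deterministic tables, and we prove nothing about tables bounded away from 0 and 1.

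The tables of a network cannot hold a secret that matters, since frequently used entries can be estimated by counting. Our idea is to put the secret in the *order* of the variables. We build a cyclic system of local rules, all of which hold in almost every instance. The secret is a way of breaking the cycles that turns the system into a sampling procedure. Each instance carries a digital signature, so a learner that could generate new instances could forge signatures.

Section 2 defines the problem and states our tools. Section 3 constructs the candidate graph, and Section 4 the network inside it. Section 5 proves the lower bound, and Section 6 discusses its limits.

## 2 Background: Learning with Candidate Sets

### 2.1 The Learning Problem

A *Bayesian network* on $n$ binary variables consists of an acyclic graph $G$ and, for each variable, a table of its probabilities given its parents. Its distribution $P$ is the product of the tables. A *candidate graph* is a directed graph $H$ on the same variables. The in-neighbors of a variable in $H$ are its *candidates*, and $H$ is *correct* if $G\subseteq H$.

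A *learner* receives a correct $H$ and independent instances from $P$. Following [16], it returns a *generator*, that is, a Boolean circuit that maps uniform bits to assignments. We write $\hat P$ for the generator's distribution, $d_{TV}$ for total variation distance, and $D_{KL}$ for Kullback–Leibler divergence in nats.

The following standard argument shows that the Maximize step is the only obstacle.

**Proposition 2.1:** *Fix $k$, and let each variable have at most $k$ candidates. Then $\mathrm{poly}(n,1/\epsilon)$ instances, polynomial time and one exact Maximize step give a network with $D_{KL}(P\|\hat P)\le\epsilon$, with probability at least $0.99$. For $k=1$, Maximize takes polynomial time.*

**Proof:** Assume $\epsilon\le1$, and choose $\eta=\Theta(\epsilon/n)$ with $\eta\le\epsilon/(6n)$ and $1/\eta$ an even integer. A *local model* consists of a variable, a subset of its candidates, and a table with entries in $\{\eta,2\eta,\dots,1-\eta\}$. There are polynomially many local models. By Hoeffding's inequality, we can estimate all their expected log-likelihoods to within $\eta$. Score each parent set by its best estimate, and maximize.

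Rounding a true table toward $\frac12$ onto this grid preserves at least a fraction $1-2\eta$ of each probability. It therefore costs at most $4\eta$ per variable. Hence the maximizer has divergence at most $4n\eta+2n\eta\le\epsilon$.

If $k=1$, the cycles of $H$ are disjoint. Give each variable its best parent set, and break each resulting cycle where the loss is smallest. ∎

### 2.2 Cryptographic Tools

Let $\lambda$ be a security parameter, assumed sufficiently large. A quantity is *negligible* if it is $\lambda^{-\omega(1)}$. Two distributions are *indistinguishable* if every family of polynomial-size circuits has negligible advantage in telling them apart.

**Assumption 2.2 (indistinguishability obfuscation [4]):** *There is a randomized polynomial-time algorithm that maps $1^\lambda$ and a circuit $C$ to a circuit $\widetilde C$ computing the same function. If polynomial-size circuits $C_0,C_1$ have equal size and compute the same function, then $\widetilde C_0$ and $\widetilde C_1$ are indistinguishable.*

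Jain, Lin and Sahai [15] construct such an algorithm from well-studied assumptions.

Let $q$ be the product of the first $\lceil\log_2\lambda\rceil$ primes, so that $q=\lambda^{\Theta(\log\log\lambda)}$. Let $b=\lambda^2$. Let $\chi$ be the discrete Gaussian of parameter $\lambda$, truncated to $[-b,b]$ and altered negligibly so that it can be sampled with a fixed polynomial number of coins.

**Assumption 2.3 (LWE [23], with short secrets [2]):** *Let $d$ be polynomially bounded, let $M\in\mathbb Z_q^{d\times\lambda}$ be uniform, and let $s\sim\chi^{d+\lambda}$. Then $(M,\,[I\,|\,M]\,s \bmod q)$ is indistinguishable from uniform.*

We use two published constructions.

**Lattice trapdoors** [19, Theorem 5.1]. There is a constant $C$ for which the following holds with $d=\lceil C\lambda\log q\rceil$ and $\kappa\in\{\lambda,\lambda+1\}$. In polynomial time one can generate a matrix $M\in\mathbb Z_q^{d\times\kappa}$, at negligible statistical distance from uniform, together with a trapdoor. Except with negligible probability the trapdoor is *good*. This means that it lets a deterministic polynomial-time algorithm recover $(e,\sigma)$ from $e+M\sigma \bmod q$, for all $\sigma\in\mathbb Z_q^\kappa$ and all integer $e$ with $\|e\|_2\le q/(Cd)$.

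**Puncturable pseudorandom functions** [6, 7]. One-way functions, which exist under Assumption 2.3, yield a keyed function $F_K$ with any prescribed polynomial input and output lengths and the following property. For each input $\pi$, one can compute a punctured key that evaluates $F_K$ everywhere except at $\pi$. Given this key, $F_K(\pi)$ is indistinguishable from uniform.

Fix $d$ as in the trapdoor construction, and put
$$m=d+\lambda\le 2d,\qquad R=2^{\lfloor(\log_2 q)/2\rfloor},\qquad \mu=\lambda b^2 .$$
Both $R$ and $q/R$ are superpolynomial. Call an integer vector or matrix *short* if its entries have absolute value at most $2R$. A good trapdoor for $M$ recovers every short vector $y$ from $[I\,|\,M]\,y \bmod q$. In particular, this map is injective on short vectors.

## 3 The "Hidden Order" Construction

It is not enough to make an acyclic order hard to find. If all rules were linear equations over a field, for example, Gaussian elimination would produce solutions without any order. We need a value that is hard to compute and that the right order makes available.

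**Example 3.1:** Suppose an instance contains the four values $x_1$, $x_1+\Delta$, $x_2$ and $x_2+\Delta$. Someone who does not know $\Delta$ can draw one value from each pair at random. He can then compute $x_1+x_2+\Delta$, provided that exactly one of his two values is a shifted one. Suppose this sum lets him recover $\Delta$. He can then fill in the other two values, and the finished instance does not show which two were drawn first. ∎

In our construction, "exactly one" becomes a system of LWE equations. Labels of the form $x+a\Delta$, added modulo small primes, come from garbled circuits [3, 18]. Here all the labels are published.

### 3.1 Two Public Programs

Figure 1 describes the public data.

> **Input:** the parameter $\lambda$.
>
> **Output:** public data $(A,t,B,\widetilde{\mathrm{Tag}},\widetilde{\mathrm{Dec}})$ and a secret $s$.
>
> 1. Draw $M\in\mathbb Z_q^{d\times\lambda}$ uniformly, and draw $s\sim\chi^m$. Set $A=[I\,|\,M]$ and $t=As \bmod q$.
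> 2. Generate $M'\in\mathbb Z_q^{d\times\lambda}$ with a trapdoor. Set $B=[I\,|\,M']$.
> 3. Draw a key $K$. For each bit string $\pi$ of length $1,\dots,\lambda$, let $\gamma(\pi)$ be the sample of $\chi^m$ produced by the coins $F_K(\pi)$. For $\rho\in\{0,1\}^\lambda$, define
> $$\Delta(\rho)=\sum_{j=1}^{\lambda}\gamma(\rho_1\cdots\rho_j),\qquad \mathrm{Tag}(\rho)=B\Delta(\rho)\bmod q .$$
> 4. Let $\mathrm{Dec}$ be the left decoder defined below.
> 5. Obfuscate $\mathrm{Tag}$ and $\mathrm{Dec}$.

Figure 1: Generating the public data

We call $\rho$ the *nonce* and $\Delta(\rho)$ its *signature*. Note that $\|\Delta(\rho)\|_\infty\le\lambda b$.

A decoder receives $(u,Z,W)$ and looks for a short matrix $X\in\mathbb Z^{m\times m}$ and a short vector $\Delta\in\mathbb Z^m$ such that
$$u=B\Delta,\qquad Z=BX,\qquad W=XA^{\mathsf T}+\Delta t^{\mathsf T}\pmod q. \tag{1}$$

The *left decoder* applies the trapdoor of $M'$ to $u$ and to each column of $Z$. It returns the resulting pair if that pair is short and satisfies (1). Otherwise it returns zeros.

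The *right decoder* appears only in the proof, and uses a trapdoor for $[M\,|\,t]$. The last equation in (1) says that
$$W^{\mathsf T}=[I\,|\,M\,|\,t]\,[X\,|\,\Delta]^{\mathsf T}.$$
The right decoder applies its trapdoor to each column of $W^{\mathsf T}$, and then makes the same checks as the left decoder.

**Proposition 3.2:** *A decoder with a good trapdoor returns the unique short solution of (1) if one exists, and zeros otherwise. Thus, if both trapdoors are good, the two decoders compute the same function.*

**Proof:** If a short solution exists, either trapdoor recovers it, so it is unique and passes the checks. If none exists, the checks fail. ∎

Before obfuscation, we pad Dec and Tag to fixed polynomial sizes. These are chosen large enough to hold, respectively, the right decoder and the punctured version of Tag used in Section 5.

### 3.2 Blocks and Rules

We first describe the system in terms of *blocks* of bits. A *rule* for a block is a circuit that computes a value for it from other blocks. The indices range over $i\in\{1,\dots,m\}$, $j\in\{1,\dots,d\}$, integers $a\in[-b,b]$, and primes $p$ dividing $q$. Define sets of residues by
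$$S_{j,p,0}=\{0\},\qquad S_{j,p,i}=\{c+A_{ji}a \bmod p:\ c\in S_{j,p,i-1},\ |a|\le b\}.$$
Since $A_{jj}=1$ and $p\le 2b+1$, we have $S_{j,p,m}=\mathbb Z_p$.

The blocks are as follows.

- The nonce $\rho\in\{0,1\}^\lambda$ has no rule.
- The block $u\in\mathbb Z_q^d$ has the rule $\widetilde{\mathrm{Tag}}(\rho)$.
- The *label* $L_{i,a}\in\{0,\dots,R-1\}^m$ has one rule. It reads a pair $(X,\Delta)$ from the block $O$ and returns $x_i+a\Delta \bmod R$, where $x_i$ is column $i$ of $X$.
- The block $Z_i\in\mathbb Z_q^d$ has one rule for each $a$, namely $BL_{i,a}-au \bmod q$. These blocks form the columns of $Z$.
- For $c\in S_{j,p,i}$ there is an *accumulator* $Y_{j,p,i,c}\in\mathbb Z_p^m$. For each $a$ such that $c-A_{ji}a\in S_{j,p,i-1}$, it has the rule
$$Y_{j,p,i-1,\,c-A_{ji}a}+A_{ji}L_{i,a}\bmod p .$$
The initial accumulator $Y_{j,p,0,0}$ has the constant rule $0$.
- The block $W\in\mathbb Z_q^{m\times d}$ has one rule. It forms column $j$ from the blocks $Y_{j,p,m,\,t_j\bmod p}$ by Chinese remaindering.
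- The block $O$ has the rule $\widetilde{\mathrm{Dec}}(u,Z,W)$.

Every block other than $\rho$ has at least one rule. The system has polynomial size, and it is defined for every $t\in\mathbb Z_q^d$.

### 3.3 The Candidate Graph

We now pass to single bits. Write each rule as a circuit with gates of fan-in at most two. The variables and their candidates are:

- Each gate of each rule, with its inputs as candidates.
- Each nonce bit, with no candidates.
- Each label bit, with the corresponding output of its rule as its only candidate.
- For each remaining block bit, the internal nodes of a binary tree. The leaves of the tree are the corresponding outputs of the block's rules, and the root is the bit itself. We call these nodes *selectors*. The candidates of a selector are the one or two nodes directly below it.

Whenever a variable is a candidate of more than two others, we route it through a binary tree of copies. The resulting graph $H$ has in-degree and out-degree at most two. It can be computed from the public data.

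## 4 Choosing the Parents

We use the secret $s$ to define a network inside $H$. Call the label $L_{i,s_i}$ *early*. Call an accumulator $Y_{j,p,i,c}$ early if
$$c=\sum_{h\le i}A_{jh}s_h \bmod p.$$

The bits of the nonce and of the early labels have no parents, and are fair coins. Every other block gets a *chosen rule*. For $Z_i$, and for an early accumulator with index $i\ge1$, we choose the rule with $a=s_i$. For all other blocks we choose the first rule.

Gates and copies compute their functions. The bits of the remaining labels copy their candidates. Selectors on the path from a chosen rule to the root copy along that path, and all other selectors copy their first candidate. Let $G\subseteq H$ be the resulting graph. Every table entry is $0$, $\frac12$ or $1$.

**Proposition 4.1:** *$G$ is acyclic.*

**Proof:** Order the blocks as follows:

1. the nonce and the early labels;
2. $u$, then the $Z_i$, then the early accumulators by increasing $i$;
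3. $W$, then $O$;
4. the remaining labels;
5. the remaining accumulators, by increasing $i$.

Each chosen rule reads only earlier blocks. For $W$ this holds because $As=t$, which makes every $Y_{j,p,m,\,t_j\bmod p}$ early.

Place the gates of each chosen rule, and the selectors on its paths, immediately before its block. After all the blocks, place the gates of the unchosen rules, followed by the remaining selectors from the bottom up. Place each tree of copies immediately after its original. Every parent now precedes its child. ∎

Let $P$ be the distribution of this network. We next show that $P$ can be approximated without using $s$. For a triple $(\rho,X,\Delta)$, define the *intended values* of the blocks as in Table 1.

| Block | Intended value |
|---|---|
| $\rho$ | $\rho$ |
| $u$ | $B\Delta \bmod q$ |
| $L_{i,a}$ | $x_i+a\Delta$ |
| $Z_i$ | $Bx_i \bmod q$ |
| $Y_{j,p,i,c}$ | $\sum_{h\le i}A_{jh}x_h+c\Delta \bmod p$ |
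| $W$ | $XA^{\mathsf T}+\Delta t^{\mathsf T}\bmod q$ |
| $O$ | $(X,\Delta)$ |

Table 1: Intended values of the blocks

Let $\mathcal X=\{\mu,\dots,R-1-\mu\}^{m\times m}$. If $X\in\mathcal X$ and $\|\Delta\|_\infty\le\lambda b$, then every intended label lies in $\{0,\dots,R-1\}^m$. In this case we define a full assignment $\Phi(\rho,X,\Delta)$. Each block receives its intended value, each rule is evaluated gate by gate on these values, each selector receives the value of its root, and each copy that of its original. The map $\Phi$ is efficiently computable from the public data.

Let $Q$ be the distribution of $\Phi(\rho,X,\Delta(\rho))$, where $\rho$ and $X\in\mathcal X$ are uniform and independent.

**Proposition 4.2:** *Suppose that the trapdoor of $M'$ is good. Then:*

- *(a) In every assignment in the support of $P$, the second component of $O$ is the signature of the nonce.*
- *(b) $d_{TV}(P,Q)\le 2\mu m^2/R$, which is negligible.*
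- *(c) The probability of any assignment under $Q$ can be computed in polynomial time from the public data.*

**Proof:** Fix the coins of the network. Put $\Delta=\Delta(\rho)$, and define the integer matrix $X$ by
$$x_i=L_{i,s_i}-s_i\Delta.$$
Its entries lie in $[-\mu,R+\mu]$, so $(X,\Delta)$ is short. The early labels hold their intended values for this triple.

Consider any rule other than a label rule, and suppose that its inputs hold their intended values. We claim that its output is then the intended value of its block. For $u$ this is the definition of Tag. For $Z_i$ it is the identity
$$B(x_i+a\Delta)-aB\Delta=Bx_i .$$
For an accumulator it is the identity
$$\Big(\sum_{h<i}A_{jh}x_h+(c-A_{ji}a)\Delta\Big)+A_{ji}(x_i+a\Delta)=\sum_{h\le i}A_{jh}x_h+c\Delta .$$
For $W$ it follows by Chinese remaindering, and for $O$ from Proposition 3.2.

By induction, all blocks in stages 1–3 of Proposition 4.1 hold their intended values. This proves (a).

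If $X\in\mathcal X$, then the label rules also return the intended values. The induction continues through stages 4 and 5, and all the rules of each block agree. The whole assignment is therefore $\Phi(\rho,X,\Delta)$.

Given $\rho$, the matrix $X$ is uniform on a translate of $\{0,\dots,R-1\}^{m\times m}$ by at most $\mu$ in each entry. This translate contains $\mathcal X$. So the event $X\in\mathcal X$ has probability $(1-2\mu/R)^{m^2}$ for every $\rho$, and conditioning $P$ on this event gives exactly $Q$. This proves (b).

For (c), note that $Q$ is uniform on $2^\lambda|\mathcal X|$ assignments. To test membership, read $(\rho,X,\Delta)$ from the assignment. Check that $X\in\mathcal X$, that $\|\Delta\|_\infty\le\lambda b$, that $B\Delta=\widetilde{\mathrm{Tag}}(\rho)$, and that the assignment equals $\Phi(\rho,X,\Delta)$. Since $B$ is injective on short vectors, these checks force $\Delta=\Delta(\rho)$. ∎

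## 5 Hardness of Learning with Two Candidates

### 5.1 New Instances Cannot Be Forged

The published decoder contains a trapdoor that can compute every signature, so we must show that it does not help a forger. The proof first makes $t$ random. It can then use the right decoder, which needs no secret about $B$, and discard the original trapdoor. The remaining steps follow the punctured-program signatures of Sahai and Waters [24], together with the prefix-guessing method of [14, 22].

**Proposition 5.1:** *Under Assumptions 2.2 and 2.3, give a polynomial-time algorithm the public data and polynomially many instances from $P$. Then only with negligible probability does it output an assignment in the support of $P$ whose nonce occurs in none of the instances.*

**Proof:** Let $\rho^1,\dots,\rho^N$ be the nonces of the instances, where we may assume $N\ge1$. Let $\rho^*$ be the nonce of the output, and let $\Delta^*$ be the second component of its block $O$. Say that the algorithm *wins* if
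$$\rho^*\notin\{\rho^1,\dots,\rho^N\},\qquad \|\Delta^*\|_\infty\le\lambda b,\qquad B\Delta^*=\widetilde{\mathrm{Tag}}(\rho^*) \pmod q.$$
This condition is efficiently checkable. By Proposition 4.2(a), it suffices to show that winning has negligible probability. We modify the experiment in nine cumulative steps.

1. *Draw the instances from $Q$, using $K$ and $\Phi$.* By Proposition 4.2(b), the change is statistically negligible. The experiment now uses $s$ only through $t$.

2. *Make $t$ uniform.* Given $(M,t)$, the rest of the experiment runs in polynomial time. By Assumption 2.3, the winning probability changes negligibly.

3. *Generate $[M\,|\,t]$ with a trapdoor.* The change is statistically negligible.

4. *Obfuscate the right decoder in place of the left one.* Except with negligible probability both trapdoors are good. Proposition 3.2 and Assumption 2.2 then show that the change is negligible.

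5. *Make $M'$ uniform.* Its trapdoor is no longer used, so the change is statistically negligible.

6. *Guess a prefix.* Draw $\rho^1,\dots,\rho^N$ at the start, along with uniform $\ell\in\{1,\dots,N\}$ and $j\in\{1,\dots,\lambda\}$. Let $\pi^*$ be the first $j$ bits of $\rho^\ell$, with the last of them flipped. Declare a loss at once if $\pi^*$ is a prefix of any of the $N$ nonces. Otherwise, require in addition for a win that $\pi^*$ be a prefix of $\rho^*$.

   A new nonce has a shortest prefix that it shares with no old nonce, and this prefix arises from at least one pair $(\ell,j)$. The pair we draw is independent of the experiment of step 5. Hence the winning probability drops by a factor of at most $N\lambda$.

7. *Puncture Tag.* Replace Tag by a circuit that holds $\pi^*$, the key punctured at $\pi^*$, and the vector $u^*=B\gamma(\pi^*)\bmod q$. It sums $B\gamma(\pi)$ over the prefixes $\pi$ of its input, using $u^*$ for the term $\pi=\pi^*$. The function is unchanged, so by Assumption 2.2 the change is negligible. The instances can also be generated from the punctured key, because none of their nonces extends $\pi^*$.

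8. *Draw $\gamma(\pi^*)$ afresh from $\chi^m$.* The string $\pi^*$ was chosen independently of $K$. The change is therefore negligible by the security of the punctured key.

9. *Make $u^*$ uniform.* The experiment uses $\gamma(\pi^*)$ only through $u^*=[I\,|\,M']\gamma(\pi^*)$, and $M'$ is uniform. By Assumption 2.3, the change is negligible.

In the last experiment, a win implies
$$u^*=B\Big(\Delta^*-\sum_{\pi}\gamma(\pi)\Big)\pmod q,$$
where $\pi$ ranges over the nonempty prefixes of $\rho^*$ other than $\pi^*$. The vector in parentheses has entries of absolute value at most $2\lambda b$. A uniform $u^*$ has such a preimage with probability at most
$$\frac{(4\lambda b+1)^m}{q^d}\le\left(\frac{(4\lambda b+1)^2}{q}\right)^{d},$$
which is negligible. Step 6 loses a polynomial factor, and every other step loses a negligible additive term. The original winning probability is therefore negligible. ∎

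### 5.2 Arbitrary Generators

**Theorem 5.2:** *Suppose Assumptions 2.2 and 2.3 hold. There is a randomized polynomial-time procedure that, for every sufficiently large $n$, produces a Bayesian network on $n$ binary variables, with distribution $P$, and a correct candidate graph $H$, such that:*

- *$H$ has in-degree and out-degree at most two, and all table entries lie in $\{0,\frac12,1\}$.*
- *For every polynomial-time learner, with probability $1-n^{-\omega(1)}$ over the network, the instances and the learner's coins, the returned generator satisfies*
$$d_{TV}(P,\hat P)\ge 1-n^{-\omega(1)}\qquad\text{and}\qquad D_{KL}(P\|\hat P)=\omega(\log n).$$

*This remains true if the learner is also given a circuit, produced by the same procedure, that computes the probabilities of a distribution at distance $n^{-\omega(1)}$ from $P$. The circuit is correct except with probability $n^{-\omega(1)}$.*

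**Proof:** The construction has at most $\lambda^{c}$ variables for some constant $c$. Take $\lambda=\lfloor n^{1/c}\rfloor$ and pad with isolated coins. Give the learner all the public data. These determine $H$ and, by Proposition 4.2, the additional circuit.

Let $\mathcal F$ be the set of assignments in the support of $P$ whose nonces occur in none of the $N$ training instances. Then $P(\mathcal F)\ge1-N2^{-\lambda}$.

Running the learner and drawing once from its generator is an algorithm of the kind considered in Proposition 5.1. Hence the expectation $\nu$ of $\hat P(\mathcal F)$ is negligible. By Markov's inequality, $\hat P(\mathcal F)\le\sqrt\nu$ with probability at least $1-\sqrt\nu$. Both conclusions now follow from
$$d_{TV}(P,\hat P)\ge P(\mathcal F)-\hat P(\mathcal F),\qquad D_{KL}(P\|\hat P)\ge P(\mathcal F)\ln\frac1{\hat P(\mathcal F)}-\ln2 .\qquad∎$$

### 5.3 The Loss in Likelihood

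A *sequential model* consists of an ordering of the variables and one circuit for each variable. The circuit computes the variable's conditional probability, as a binary fraction, from the values of all earlier variables. This covers Bayesian networks with any number of parents and any efficiently computable local models. The uniform model has divergence at most $n\ln2$ from every distribution. Efficient learners cannot improve on this by a polynomial factor.

**Corollary 5.3:** *Suppose Assumptions 2.2 and 2.3 hold, and fix $\epsilon>0$. For infinitely many $n$, there is an efficiently sampleable distribution of networks and correct candidate graphs, satisfying the first item of Theorem 5.2, with the following property. Every polynomial-time learner that returns a sequential model incurs divergence at least $n^{1-\epsilon}$, with probability $1-n^{-\omega(1)}$.*

**Proof:** Take a network of Theorem 5.2 with $n_0$ variables and distribution $P$. Form $r=\lceil n_0^{1/\epsilon}\rceil$ disjoint copies of it. Then $n=rn_0\le r^{1+\epsilon}$, so $r\ge n^{1-\epsilon}$.

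Let $\hat P$ be the learned model. For a copy $j$ and an assignment $y$ to the other copies, define a distribution $\hat P_j^{\,y}$ on copy $j$. It draws the variables of that copy in the model's order, using the model's circuits and reading all other variables from $y$. For a full assignment $z$, let $z_j$ be its part in copy $j$ and $z_{-j}$ the rest. Then $\hat P(z)=\prod_j\hat P_j^{\,z_{-j}}(z_j)$, and so
$$D_{KL}(P^{\otimes r}\|\hat P)=\sum_{j=1}^r\ \mathbb E_{y\sim P^{\otimes(r-1)}}\,D_{KL}(P\|\hat P_j^{\,y}). \tag{2}$$

From instances of $P$ we can simulate the learner, choose $j$ uniformly, obtain $y$ from $r-1$ further instances, and return a generator for $\hat P_j^{\,y}$. By Theorem 5.2, its divergence is below 2 with only a negligible probability $\nu$.

By Markov's inequality and a union bound, the following holds with probability at least $1-2r\nu$: for every $j$, the divergence is at least 2 with probability at least $\frac12$ over $y$. Each term of (2) is then at least 1. ∎

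## 6 Conclusion

Under Assumptions 2.2 and 2.3, a perfect Restrict step does not make Bayesian networks learnable in polynomial time. Polynomially many instances suffice for every fixed number of candidates, and polynomial time suffices for one candidate. With two, every efficient learner fails on the networks above, whatever kind of generator it returns. A general guarantee for the Sparse Candidate approach therefore needs a further hypothesis, such as the small clusters of [12] or a quantitative condition on the tables.

The construction also locates the difficulty. The learner knows all the local rules, and can evaluate a distribution negligibly far from the true one. What it lacks is an order in which to apply the rules, and no other efficient way of sampling is available to it.

Strict positivity and faithfulness alone do not avoid Theorem 5.2. Changing each table entry by at most $2^{-n}$ moves $P$ by at most $n2^{-n}$ in total variation, which leaves the bounds on $\mathcal F$ intact. A generic change of this size gives both properties. A margin is a different matter, because faults that occur often enough to be observed can reveal which candidate a selector copies. Our argument does not cover tables bounded away from 0 and 1. We also do not know whether obfuscation can be removed from the assumptions.
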